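# The Computation-Distortion Function of Linear Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how many additions a linear circuit needs to multiply a vector by a random $N\times K$ matrix with mean-squared error $D$ per entry. Let the entries be IID with finite variance and rate-distortion function $R=R(D)$, and let both dimensions grow faster than $\log NK$. If multiplications by arbitrary real constants are free, the number of additions per entry is asymptotically $R/(R+\log NK)$. If only signed powers of two are available, with a shift range of about $R+\log NK$, it is $R/(\log NK+2\log R)$. Both laws hold for every fixed positive $D$ below the variance. For entries with a bounded density, they also hold when $D$ vanishes at any speed.

The converses cover all topologies and depths. In particular, multipliers save no additions, to first order, as long as $R=o(\log NK)$. We also prove a lossless counterpart for unrestricted shifts. It shows that the cost of multiplying by almost any $q$-bit constant is asymptotically $q/(2\log q)$ additions.

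## I. Motivation

A trained neural network applies the same weight matrices to every input. In dedicated hardware these matrices can be wired in, and they need only be reproduced approximately. Müller, Gäde, and Bereyhi [1] proposed to study the resulting trade-off between accuracy and arithmetic in the manner of rate-distortion theory, and named the subject *computation coding*. Their algorithm factors a thin matrix with $K$ columns into a codebook matrix and sparse wiring matrices. According to simulations and an approximate analysis, it spends about $(2+q)/\log K$ additions per entry for $q$-bit accuracy. Later work refined the search and the graph structure [2], [3].

To our knowledge, this theory has no coding theorem so far. It was not known how many additions are needed at a given distortion, or how much is lost by giving up multipliers. We answer both questions for large IID matrices.

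The answer has a simple interpretation. A circuit must hold $NKR$ bits about the matrix, and each adder can hold $\log NK$ of them through its connections. A real weight contributes another $R$ bits. The main difficulty lies in the converse, because the matrix computed by a deep circuit can be extremely sensitive to its weights. We show that this sensitivity and the freedom of wiring draw on one common budget of $\log NK$ bits per adder.

Section II gives the definitions and results, and Section III compares them with earlier work. Section IV constructs the circuits. Section V proves that they are optimal. Section VI concludes.

Matrices are set in boldface. The symbols $u_i$, $\mathbf 1$, and $\|\cdot\|_{\rm F}$ denote a unit vector, the all-one matrix, and the Frobenius norm. Logarithms written $\log$ are binary. We write $a\sim b$ for $a/b\to1$, and throughout
$$n=NK .$$

## II. The Computation-Distortion Function

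**Definition 1:** A *linear circuit* of cost $C$ has $K$ inputs, a sequence of $C$ adders, and $N$ outputs. An adder computes $\lambda y+\mu y'$, where $y$ and $y'$ are inputs or earlier adders. An output equals $\nu y$, where $y$ is an input or an adder. The real constants $\lambda,\mu,\nu$ are the *weights*. The circuit is *multiplierless with shift range $\sigma$* if every weight is $0$ or $\pm2^e$ with an integer $|e|\le\sigma$. Here $\sigma$ is an integer or $\infty$.

A circuit computes $x\mapsto\hat{\mathbf T}x$ for some matrix $\hat{\mathbf T}$. For an input with $\mathsf E[xx^{\sf T}]=\mathbf I$, its mean-squared error against a target $\mathbf Tx$ is $\|\mathbf T-\hat{\mathbf T}\|_{\rm F}^2$.

**Definition 2:** $C_{\mathbb R}(\mathbf T,D)$ is the least cost of a linear circuit with $\|\mathbf T-\hat{\mathbf T}\|_{\rm F}^2\le nD$. $C_\sigma(\mathbf T,D)$ is the least cost of such a circuit that is multiplierless with shift range $\sigma$.

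**Theorem 1:** Let $\mathbf T\in\mathbb R^{N\times K}$ have IID entries from a fixed distribution with variance $D_{\max}\in(0,\infty)$. Let $n\to\infty$ with $\min\{N,K\}/\log n\to\infty$. Assume one of the following:

- (a) $D\in(0,D_{\max})$ is fixed.
- (b) The entries have a bounded density, and $D$ varies arbitrarily with $n$ in $(0,D_0]$ for some $D_0<D_{\max}$.

Let $R=R(D)$ be the quadratic rate-distortion function of the entries. Then, in probability,
$$C_{\mathbb R}(\mathbf T,D)\sim\frac{nR}{R+\log n}.\tag{1}$$
For shift ranges with $R+\log n\le\sigma\le R\,(nR)^{o(1)}$, also in probability,
$$C_\sigma(\mathbf T,D)\sim\frac{nR}{\log n+2\log R}.\tag{2}$$
If $R=o(\log n)$, then (2) holds for all $\sigma\ge R+\log n$, including $\sigma=\infty$.

The last sentence follows from the others. In that regime the right-hand sides of (1) and (2) are asymptotically equal, $C_\sigma$ is nonincreasing in $\sigma$, and $C_\sigma\ge C_{\mathbb R}$.

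Square matrices are customarily cut into thin slices that are encoded separately [3]. For horizontal slices of the shape considered in [1], this loses a factor of at least two, whichever algorithm is used.

**Corollary 1:** Let a $K\times K$ matrix as in case (a) be cut into slices of $N$ rows, where $N\to\infty$ and $N=K^{o(1)}$. Approximating every slice to distortion $D$ by its own circuit costs at least $(1-o(1))K^2R/\log K$ in total, with probability tending to one. A single multiplierless circuit achieves $(1+o(1))K^2R/(2\log K)$.

For exact computation, the shifts need not be restricted and the dimensions need not grow.

**Theorem 2:** Let $H=NKq\to\infty$ with $q\min\{N,K\}/\log H\to\infty$. Every $\mathbf T\in\{0,\dots,2^q-1\}^{N\times K}$ satisfies
$$C_\infty(\mathbf T,0)\le(1+o(1))\frac{H}{\log (Hq)}.\tag{3}$$
All but a vanishing fraction of these matrices satisfy $C_\infty(\mathbf T,0)\ge(1-o(1))H/\log(Hq)$.

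We use four classical facts about IID sources of finite variance under squared error. For the first three see [4], and for the last see [5].

- **F1.** $R(D)$ is finite, continuous, and nonincreasing for $D>0$. It is positive for $D<D_{\max}$.
- **F2.** For $R'>R(D)$, some block code of length $s$ with at most $2^{sR'}$ codewords has expected distortion per letter below $D$.
- **F3.** For a bounded density, $R(D)=\frac12\log(1/D)+\mathsf O(1)$ on $(0,D_{\max}]$. This follows from the Shannon lower bound and the Gaussian upper bound.
- **F4.** For $R'<R(D)$ and any sets of at most $2^{nR'}$ points in $\mathbb R^n$, the probability that $n$ source letters lie within distance $\sqrt{nD}$ of the set tends to zero.

By passing to subsequences, we may assume in the proof of Theorem 1 that
$$D\to D_*\in[0,D_{\max}),\qquad R/\log n\to\kappa\in[0,\infty].$$
The case $D_*=0$ arises only under (b). The rate $R$ is always bounded away from zero.

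## III. State of the Art

### A. Scalar Linear Functions

With free shifts, Brauer's window method [6] multiplies by a $q$-bit constant using $(1+o(1))q/\log q$ additions. Double-base representations also achieve sublinear cost [7]. Lefèvre [8] gave counting lower bounds under restrictions on the shifts. For $N=K=1$, Theorem 2 gives the sharp value $q/(2\log q)$ without such restrictions.

**Example 1:** The gain over the window method arises as follows. Cut the constant into words of slightly fewer than $\log q$ bits, so that word values recur often. Two occurrences of a word $v$, at positions $e$ and $e+d$, contribute $(1+2^d)\cdot2^e\cdot vx$. All products $vx$ are prepared once at the input. Each factor $1+2^d$ is applied once at the output, to the sum of all terms with that distance $d$. In between, one addition serves two words.

### B. Multidimensional Linear Functions

Tabulating short column segments is due to Lupanov [9] and reappears in the mailman algorithm [10]. Nechiporuk [11] used tables on both sides to reach $K^2/(2\log K)$ for square Boolean matrices. Pippenger [12], [13] treated general shapes and word lengths. His worst-case number of additions, with doublings charged, is
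$$q\min\{N,K\}+(1+o(1))H/\log H .$$
Thus the upper bound (3) follows from his when $\log q=o(\log H)$. Our repeated grouping of rows and columns follows the idea of Nechiporuk and Pippenger. We extend it so that the shifts carry information too, and combine it with a rate-distortion code.

Recent work on quantized networks bounds the number of additions for bounded shifts up to constant factors [14, Thm. A.15]. Minimizing the cost of an individual matrix is NP-hard [15].

Circuits with real weights cannot be counted. Sign-pattern bounds [16] and covering bounds for polynomial images [17] can be applied to each graph separately. They charge each adder an additional multiple of $\log n$ bits, and so lose the constant in (1). Our converse counts monomials, as in [18], [19], and uses the rank of a nearly diagonal matrix, as in [20].

To our knowledge, the trade-off between wire lengths and monomials in Lemma 5 is new, and so is the matching construction in Lemma 3.

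## IV. Proposed Algorithm

This section proves all upper bounds.

### A. Wires

A *network* is an acyclic multigraph with weighted edges, called *wires*. Its inputs are sources and its outputs are sinks. Every node other than an input forms the weighted sum over its incoming wires. A network yields a linear circuit with no more adders than it has wires, and with no new weights except $0$ and $1$.

Let $w(\mathbf M)$ be the least number of wires needed to compute $\mathbf M$ with the weights under consideration. Until Section IV-E, these are signed powers of two. Reversing and combining networks gives
$$w(\mathbf M^{\sf T})=w(\mathbf M),\qquad w(\mathbf M_1\mathbf M_2),\ w(\mathbf M_1+\mathbf M_2)\le w(\mathbf M_1)+w(\mathbf M_2).$$
We may therefore assume $N\le K$ in this section.

A *term* is a matrix whose only nonzero entry is a power of two. It costs one wire.

### B. Pairing

**Lemma 1:** Let the $I\times J$ matrix $\mathbf W$ be a sum of at most $E$ terms with exponents in $\{0,\dots,\sigma-1\}$. Let $Z\ge2$ be even, and let $\alpha,\beta\ge0$ be integers with $\alpha+\beta=2^m-1$. Then, with shift range $\sigma$,
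$$w(\mathbf W)\le 2^{-m}E+2m\left(\frac{IJ\sigma}{Z}+IZ^\alpha+JZ^\beta\right).\tag{4}$$

*Proof:* We first describe a *row step* with even parameter $Y$, applied to an $I'\times J'$ sum of terms $\mathbf W'$.

Give a term in row $i\in\{0,\dots,I'-1\}$ with exponent $e$ the address $i\sigma+e$. In each column, cut the addresses into segments of length $Y/2$, and pair up the terms within each segment. At most $J'(2I'\sigma/Y+1)$ terms remain unpaired. Call their sum $\mathbf S$.

Consider a pair $(i,e),(i',e')$, ordered so that
$$d=(i'-i)\sigma+(e'-e)\in\{0,\dots,Y/2-1\}.$$
Define its *type* as $(i,i',e'-e)$. Since $|e'-e|<\sigma$, each value of $(i,d)$ admits at most two types. Hence there are at most $I'Y$ types.

Let $\mathbf P$ have the column $u_i+2^{e'-e}u_{i'}$ for each type, and pad it with zeros to $I'Y$ columns. A pair contributes $2^e$ times the column of its type. Therefore
$$\mathbf W'=\mathbf P\mathbf W''+\mathbf S,$$
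where $\mathbf W''$ is $I'Y\times J'$, has at most half as many terms as $\mathbf W'$, and has exponents in the same range. The matrices $\mathbf P$ and $\mathbf S$ cost at most
$$2I'Y+2I'J'\sigma/Y+J'\tag{5}$$
wires. A *column step* is the transposed operation.

For $j=0,\dots,m-1$, perform a step with $Y=Z^{2^j}$. Use a row step if binary digit $j$ of $\alpha$ is one, and a column step otherwise. The dimensions grow to $IZ^\alpha\times JZ^\beta$. Before step $j$ we have $I'J'=IJZ^{2^j-1}$, so $I'J'/Y=IJ/Z$. Thus each step costs at most twice the bracket in (4). At most $2^{-m}E$ terms remain at the end. ∎

### C. Wiring Matrices

Fix $m\ge3$ and put
$$\Lambda=\log(n\sigma^2),\qquad h=\left\lfloor\frac{\Lambda}{2^m+4}\right\rfloor .$$
Implied constants may depend on $m$.

**Lemma 2:** Let $N\le K$ and $\Lambda\to\infty$. Suppose that the $N\times K$ matrix $\hat{\mathbf T}$ equals $\mathbf B\mathbf W$, where

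- the codebook matrix $\mathbf B$ has at most $2N2^h$ columns, each costing $\mathsf O(h)$ wires;
- the wiring matrix $\mathbf W$ is a sum of $E$ terms with exponents in $\{0,\dots,\sigma-1\}$.

Then
$$w(\hat{\mathbf T})\le2^{-m}E+\mathsf O(K)+o(n\sigma/\Lambda).$$

*Proof:* Let $z=\lfloor\Lambda/(2^m+3)\rfloor$. Apply Lemma 1 with $I=2N2^h$, $J=K$, $Z=2^z$, and
$$\beta=\max\{0,\lfloor\log(N\sigma)/z\rfloor-1\},\qquad\alpha=2^m-1-\beta .$$
Since $\log(N\sigma)\le\Lambda/2$ and $m\ge3$, we have $\alpha\ge0$ for large $\Lambda$.

The choice of $\beta$ gives $JZ^\beta\le\max\{K,n\sigma/Z\}$. It also gives $\beta z\ge\log(N\sigma)-2z$, and hence
$$(\alpha+2)z\le(2^m+3)z-\log(N\sigma)\le\log(K\sigma).$$
It follows that $I\le IZ^\alpha\le2NZ^{\alpha+1}\le2n\sigma/Z$. In particular, $w(\mathbf B)=\mathsf O(hn\sigma/Z)$. Finally, $IJ\sigma/Z=2n\sigma2^{h-z}$. Both $z$ and $z-h$ grow linearly in $\Lambda$, so the claim follows. ∎

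### D. Codebook Matrices

*1) Integer matrices.* Let $\mathbf T$ be as in Theorem 2, and take $\sigma=q$, so that $\Lambda=\log(Hq)$. List the $Nq$ bits of each column entry by entry, least significant bit first. Cut the list into words of $h$ bits, the last one possibly shorter.

A word that lies inside entry $i$ contributes $2^evu_i$, with $0\le e<q$ and an integer $0\le v<2^{\min\{h,q\}}$. We include all these vectors $vu_i$ in $\mathbf B$. Fewer than $N$ word positions straddle a boundary between entries. For each of them, we include all of its at most $2^h$ possible contributions, and use them with exponent zero.

Lemma 2 applies with $E\le H/h+K$. By hypothesis $K=o(H/\Lambda)$, so
$$w(\mathbf T)\le(1+2^{2-m}+o(1))\,H/\Lambda .$$
As $m$ is arbitrary, this proves (3), even with shift range $q$.

*2) Nonvanishing distortion.* Let $D_*>0$. Fix $D'\in(0,D_*)$ and $R'>R(D')$. Take a code of length $s$ for distortion $D'$ from F2. After a small perturbation, its codewords have dyadic rational entries.

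Quantize each column of $\mathbf T$ in blocks of length $s$, and set the fewer than $s$ remaining entries to zero. Since $N\to\infty$, the law of large numbers shows that the resulting matrix $\hat{\mathbf T}$ has distortion at most $D$ with probability tending to one.

Take $\sigma=1$ in Lemma 2, and join $\lfloor h/(sR')\rfloor$ consecutive blocks into a word. There are at most $N$ word positions. Each has at most $2^h$ possible contents, and these form the columns of $\mathbf B$. Each column costs $\mathsf O(h)$ wires with bounded exponents. We have $E\le(1+o(1))nR'/h+K$ and $K=o(n/\log n)$. Hence
$$w(\hat{\mathbf T})\le(1+2^{2-m}+o(1))\,nR'/\log n .$$
Letting $m\to\infty$, $D'\to D_*$, and $R'\to R(D_*)$ gives the upper bounds in (1) and (2).

*3) Vanishing distortion.* Let $D_*=0$, and put $q=\lceil\frac12\log(1/D)\rceil$. By F3, $q=R+\mathsf O(1)\to\infty$. Write $\mathbf T=\mathbf T_0+\mathbf T_1$ with $\mathbf T_0$ integer and $\mathbf T_1\in[0,1)^{N\times K}$. The appendix shows that
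$$w(\mathbf T_0)=\mathsf O(n/\log n)\tag{6}$$
with probability tending to one, using weights $\pm1$. As $R\to\infty$, this is negligible in both (1) and (2).

The matrix $2^{-q}\lfloor2^q\mathbf T_1\rfloor$ approximates $\mathbf T_1$ with distortion at most $D$. By part 1), it costs at most $(1+o(1))nq/\log(nq^2)$ wires. The shift range is $q$, which is eventually at most $R+\log n$. This completes the upper bound in (2).

### E. Real Weights

For $\kappa=0$, the upper bound in (1) follows from that in (2). For $\kappa=\infty$, one wire per entry suffices. In the remaining case $D_*=0$, and we combine (6) with the following lemma, applied to $\mathbf T_1$.

**Lemma 3:** Let $N,K\to\infty$ and $q/\log n\to\kappa\in(0,\infty)$. Every matrix in $[0,1]^{N\times K}$ can be approximated entrywise to within $2^{-q}$ by a network with at most $(1+o(1))nq/(q+\log n)$ wires of real weight.

The proof is given in the appendix. Some entries, the *hosts*, receive a wire of their own, and the weight of that wire is the entry itself. The endpoints of the wire are chosen from two codebooks. This choice transports about $\log n$ bits of other entries, the *guests*.

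For any fixed tolerance in the leading constant, all networks of this section have a bounded number of layers. With balanced adder trees, their depth is logarithmic in their size.

## V. Performance Analysis

We now show that no linear circuit does better.

### A. Wire Lengths

Consider a circuit of cost at most $C$. Delete all adders that have no path to an output, and insert adders $1\cdot y+0\cdot x_1$ in front of an output until there are exactly $C$. Edges of weight zero count as edges. The graph then has $2C+N$ edges. Put
$$V=K+C+N,\qquad p=C+N .$$

Run a depth-first search backwards from the outputs, taking the outputs and the operands in their given order. An edge through which an adder is first reached is a *tree edge*. Every adder has exactly one outgoing tree edge. The other $p$ edges are *chords*.

Number the nodes from $1$ to $V$. The inputs come first, then the adders in the order in which the search finishes them, and then the outputs. Since the graph is acyclic, every edge leads to a larger number. The *length* of an edge is the difference of the numbers at its ends. Let $\ell_1,\dots,\ell_p\in\{1,\dots,V\}$ be the lengths of the chords, in the order of the search.

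**Lemma 4:** The numbered graph is determined by a string of $2C+N$ bits and by $\ell_1,\dots,\ell_p$. The chords on any path have total length less than $V$.

*Proof:* Record for each edge, in the order of the search, whether it is a tree edge. This string determines the course of the recursion. It therefore determines the tree edges, the numbering, and the head of each chord. The lengths then give the tails. The second claim holds because the numbers increase along a path. ∎

### B. Dimension

Let $\mathcal C\subset\mathbb R^{N\times K}$ be the set of matrices computed at cost at most $C$ with real weights. Let $d(r)$ be the dimension of the space of functions on $\mathcal C$ that are given by polynomials of degree at most $r$ in the matrix entries.

**Lemma 5:**
$$d(r)\le\exp(V)\,\big[4(r+p)(1+\ln V)\big]^p .$$

*Proof:* Fix a graph and regard its weights as variables. A matrix entry is a sum, over the paths from an input to an output, of the product of the weights on the path. A polynomial of degree at most $r$ in the entries is thus a linear combination of monomials in the weights, each of which is a product of at most $r$ paths.

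In such a monomial, the exponents on the edges entering an adder have the same sum as those on the edges leaving it. Going through the adders in increasing order, we see that the exponents $y_1,\dots,y_p$ of the chords determine those of all tree edges. By Lemma 4,
$$\sum_j\ell_jy_j\le rV .$$
For the nonnegative integer solutions $y$, the unit cubes $y+[0,1)^p$ are disjoint. They lie in the simplex $\{\xi\ge0:\sum_j\ell_j\xi_j\le(r+p)V\}$. Hence the number of monomials is at most
$$\frac{(r+p)^pV^p}{p!\,\ell_1\cdots\ell_p}.\tag{7}$$

A function on $\mathcal C$ is determined by its restrictions to the sets computed by the individual graphs. We may therefore sum (7) over the descriptions in Lemma 4:
$$d(r)\le2^{2C+N}(r+p)^p\,\frac{V^p}{p!}\left(\sum_{\ell=1}^V\frac1\ell\right)^p .$$
Now use $2C+N\le2p$ and $V^p/p!\le\exp(V)$. ∎

The harmonic sum is the common budget mentioned in Section I. Choosing a length of about $\ell$ takes $\log\ell$ bits, and the same choice divides the bound (7) by $\ell$.

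### C. Covering Number

**Theorem 3:** Let $0<\varepsilon\le\rho$, $A=\rho/\varepsilon$, and $L=1+\ln(AV)$. The matrices in $\mathcal C$ of Frobenius norm at most $\rho$ can be covered by at most
$$M=\exp(V)\,(68AVL^2)^{C+N}\tag{8}$$
balls of radius $\varepsilon$.

*Proof:* Put $k=\lceil7AVL\rceil$. Then $2k+p\le17AVL$, so Lemma 5 gives $d(2k)\le M$. Using $p\le V$ and $\ln L\le L-1$, we also have
$$\ln(2M)\le\ln2+V(3L+\ln68-2)<7VL .$$

Let $Q$ be the Chebyshev polynomial of degree $k$ for the interval $[\varepsilon^2,4\rho^2]$, normalized by $Q(0)=1$. On that interval,
$$|Q|\le2\left(\frac{2A-1}{2A+1}\right)^k\le2\exp(-k/A)<\frac1M .$$

Suppose that $\lfloor M\rfloor+1$ matrices $\mathbf X_i\in\mathcal C$ have norm at most $\rho$ and mutual distances at least $\varepsilon$. The square array with entries $Q(\|\mathbf X_i-\mathbf X_j\|_{\rm F}^2)$ is strictly diagonally dominant, so its rank exceeds $M$. But each of its rows lists the values of a polynomial of degree $2k$ at the points $\mathbf X_j$. Its rank is therefore at most $d(2k)\le M$, a contradiction.

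A maximal $\varepsilon$-separated set thus has at most $M$ points, and it provides the cover. ∎

### D. Shifts

**Lemma 6:** Multiplierless circuits of cost at most $C$ and shift range $\sigma<\infty$ compute at most $[576\,V(\sigma+1)]^{C+N}$ different matrices.

*Proof:* By Lemma 4, there are at most $2^{2C+N}V^p$ graphs. Each has $3^{2C+N}$ assignments of signs from $\{0,\pm1\}$. Fix a graph and its signs.

Scale the value of each adder $y$ by $2^{c_y}$, with $c_y\in\{0,\dots,\sigma\}$, and put $c_y=0$ at inputs and outputs. This adds $c_{y'}-c_y$ to the exponent of an edge from $y$ to $y'$, and it leaves the matrix unchanged. Different choices of $c$ give different exponent vectors, because the tree edges connect every adder to an output.

Each matrix therefore accounts for at least $(\sigma+1)^C$ of the $(4\sigma+1)^{2C+N}$ exponent vectors with entries in $[-2\sigma,2\sigma]$. The total number of matrices is at most $24^{2C+N}[V(\sigma+1)]^p$. ∎

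### E. Computational Cost

Fix $\gamma\in(0,1)$.

*Converse of Theorem 2:* Let $C=\lfloor(1-\gamma)H/\log(Hq)\rfloor$. Suppose that $\mathbf T$ is computed at cost at most $C$ with arbitrary shifts. Replace every exponent by its residue modulo $q+1$. Modulo $2^{q+1}-1$, the number $2$ is invertible and $2^{q+1}\equiv1$. The new circuit thus has shift range $q$ and computes an integer matrix congruent to $\mathbf T$. That matrix determines $\mathbf T$.

We have $V=\mathsf O(H)$ and $N=o(H/\log(Hq))$. By Lemma 6, at most $2^{(1-\gamma+o(1))H}$ of the $2^H$ matrices have cost at most $C$. ∎

*Converse of Theorem 1:* We use only $N\to\infty$ and $K/\log n\to\infty$. Let $C$ be the integer part of $1-\gamma$ times the right-hand side of (1) or (2). Fix $\delta\in(0,1]$. We claim that there is a deterministic set $\mathcal S$ with
$$\log|\mathcal S|\le(1-\gamma+o(1))\,nR\tag{9}$$
and the following property. Outside an event of vanishing probability, if $\mathbf T$ can be approximated to distortion $D$ at cost $C$, then it lies within $(1+\delta)\sqrt{nD}$ of $\mathcal S$.

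For (2), take the set counted in Lemma 6. Here $V=\mathsf O(nR)$, and so
$$\log[576V(\sigma+1)]\le(1+o(1))(\log n+2\log R).$$
Together with $N(\log n+2\log R)=o(nR)$, this gives (9).

For (1), fix $\rho_0$ such that $\rho_0^2$ exceeds the second moment of the entries. With probability tending to one, $\|\mathbf T\|_{\rm F}\le\rho_0\sqrt n$. Every approximation with distortion $D$ then has norm at most $\rho=2\rho_0\sqrt n$. Let $\mathcal S$ be the set of centers in Theorem 3 for $\varepsilon=\delta\sqrt{nD}$.

We have $\log A=R+\mathsf O(1)$, trivially in case (a) and by F3 in case (b). Also $V\le3n$. Hence
$$\log|\mathcal S|\le(C+N)(1+o(1))(R+\log n)+\mathsf O(V).$$
Both $V$ and $N(R+\log n)$ are $o(nR)$, which gives (9).

It remains to show that $\mathbf T$ is unlikely to be this close to $\mathcal S$.

If $D_*>0$, use F1 to choose $\delta$ with
$$R\big((1+2\delta)^2D_*\big)>(1-\gamma/2)R(D_*).$$
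For large $n$, we have $(1+\delta)^2D\le(1+2\delta)^2D_*$ and $\log|\mathcal S|\le(1-\gamma/2)nR(D_*)$. By F4, the probability tends to zero.

If $D_*=0$, take $\delta=1$. A ball of radius $2\sqrt{nD}$ in $\mathbb R^n$ has volume $D^{n/2}2^{\mathsf O(n)}$. Since the density is bounded, F3 shows that its probability is at most $2^{-nR+\mathsf O(n)}$. By (9), the union bound is $2^{-(\gamma-o(1))nR+\mathsf O(n)}$. This tends to zero because $R\to\infty$. ∎

*Proof of Corollary 1:* The converse just proved applies to each $N\times K$ slice, and $\log NK\sim\log K$. Thus a slice costs less than $(1-\gamma)NKR/\log K$ with probability $o(1)$. By Markov's inequality, the fraction of such slices tends to zero in probability. Summing over the other slices gives the lower bound. The upper bound is (2) with $n=K^2$. ∎

## VI. Conclusions & Outlook

For large IID matrices, the trade-off posed in [1] is governed by Shannon's rate-distortion function. At fixed distortion, the optimum is $R(D)/\log NK$ additions per entry. Shallow multiplierless circuits approach it arbitrarily closely, and neither depth nor real weights improve on it to first order. Multipliers begin to save additions only when the rate is comparable to $\log NK$.

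The results leave three questions open. First, if $R$ is not $o(\log n)$, the lossy converse (2) is proved only for the stated shift range. We do not know whether much longer shifts, with cancellation of the high-order bits, can help in that regime. Second, decoders with nonlinear operations are not covered. Third, the constructions converge slowly, and we make no claim that they beat the algorithms of [1]–[3] at present-day matrix sizes.

## Appendix

### Wires Required for the Integer Part

By the law of large numbers, the absolute values of the entries of $\mathbf T_0$ sum to $\mathsf O(n)$ with probability tending to one. Recall that $N\le K$, and put $s=\lfloor\frac16\log K\rfloor$, which is of order $\log n$. Cut each column into $\lceil N/s\rceil$ blocks of length at most $s$.

The number of integer vectors of length $s$ with $\ell_1$-norm at most $s$ is at most
$$2^s\binom{2s}{s}\le8^s\le\sqrt K .$$
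A codebook containing all of them, at all block positions, costs $\mathsf O(N\sqrt K)$ wires of weight $\pm1$. A block $v$ is a sum of $\lceil\|v\|_1/s\rceil$ such codewords. The wiring therefore costs $\mathsf O(n/s+K)$ wires. This proves (6).

### Hosts and Guests

We prove Lemma 3. Fix integers $t\ge2$ and $G\ge1$, and put
$$a=\left\lfloor\frac{(t-1)\log K}{q}\right\rfloor,\qquad b=\left\lfloor\frac{(t-1)\log N}{q}\right\rfloor,\qquad Z=2^{\lceil q/t\rceil+6G}.$$
The integers $a$ and $b$ are bounded in terms of $t$ and $\kappa$. Consequently,
$$(2Z+1)^a=\mathsf O(K^{1-1/t}),\qquad(2Z+1)^b=\mathsf O(N^{1-1/t}).\tag{10}$$

*Digits.* Given $\lambda_1,\dots,\lambda_t\in[1,2]$ and $y\in[0,2]$, there are digits $d_l\in\{0,\dots,2Z\}$ with
$$0\le y-\sum_{l=1}^t\lambda_ld_lZ^{-l}<2Z^{-t}.\tag{11}$$
Indeed, choose each digit as large as possible. The residual before step $l$ is at most $2Z^{1-l}$, so $d_l\le2Z$. The residual after that step is below $\lambda_lZ^{-l}$.

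*One round.* Consider a matrix with entries in $[1,2]$ and with at most $N$ rows and $K$ columns. Tile it by a grid of blocks of size $(t+a)\times(t+b)$. The $\mathsf O(N+K)$ entries outside the full blocks receive one wire each.

Within a block, call the entry $m_{ij}$ a *host* if $i,j\le t$, and a *guest* if exactly one index exceeds $t$. The remaining entries form the *corner*.

Expand each guest $m_{ij'}$ with $j'>t$ according to (11), using the hosts $\lambda_j=m_{ij}$ of its row. Call the digits $d_{ijj'}$. Expand each guest $m_{i'j}$ with $i'>t$ using the hosts $\lambda_i=m_{ij}$ of its column, and call the digits $d'_{iji'}$. Approximate the block by
$$\sum_{i,j\le t}m_{ij}\Big(u_i+Z^{-i}\sum_{i'>t}d'_{iji'}u_{i'}\Big)\Big(u_j+Z^{-j}\sum_{j'>t}d_{ijj'}u_{j'}\Big)^{\sf T}.\tag{12}$$
This matrix is exact at the hosts and has error below $2Z^{-t}$ at the guests. Its corner entries are nonnegative and at most
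$$2\Big(\sum_{l\ge1}2Z^{1-l}\Big)^2\le32 .$$

For every host row, place all $(2Z+1)^a$ possible left factors of (12) in an output codebook. For every host column, place all $(2Z+1)^b$ possible right factors in an input codebook. These codebooks are shared by all blocks. By (10), they cost
$$\mathsf O(NK^{1-1/t}+KN^{1-1/t})=o(n)$$
wires. Each host then needs a single wire of weight $m_{ij}$ between the two codebooks.

*Recursion.* The corners of all blocks together form a submatrix. The error left on it lies in $[-31,2]$, so it equals $33\mathbf M'-64\cdot\mathbf 1$ for a matrix $\mathbf M'$ with entries in $[1,2]$. A multiple of $\mathbf 1$ costs at most $N+K$ wires, and scale factors are absorbed into the weights.

Apply the first round to the target plus $\mathbf 1$, and subtract $\mathbf 1$ again. Apply each further round to the matrix $\mathbf M'$ left by the previous one. After $G$ rounds, give each remaining corner entry its own wire. An entry is no longer touched once it has been a host or a guest. Hence all errors are at most $2\cdot33^GZ^{-t}\le2^{-q}$.

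*Cost.* Each round passes on at most the fraction
$$\theta=\frac{ab}{(t+a)(t+b)}$$
of its entries. For fixed $t$, this is at most some $\theta_0<1$ that does not depend on $n$ or $G$. The total number of hosts is at most
$$\frac{nt^2}{(t+a)(t+b)}\cdot\frac1{1-\theta}=\frac{nt}{t+a+b}.$$
Since $a+b\ge(t-1)(\log n)/q-2$, the number of wires per matrix entry is at most
$$\frac{t}{t-2+(t-1)/\kappa}+\theta_0^G+o(1).$$
Letting first $G\to\infty$ and then $t\to\infty$ gives $\kappa/(1+\kappa)$, which is the limit of $q/(q+\log n)$. ∎

## References

[1] R. R. Müller, B. Gäde, and A. Bereyhi, "Linear computation coding," arXiv:2102.00398, 2021.

[2] H. Rosenberger, J. S. Fröhlich, A. Bereyhi, and R. R. Müller, "Linear computation coding: Exponential search and reduced-state algorithms," in *Proc. Data Compression Conf.*, 2023.

[3] H. Rosenberger, A. Bereyhi, and R. R. Müller, "Graph-based algorithms for linear computation coding," arXiv:2401.08249, 2024.

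[4] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[5] J. C. Kieffer, "Strong converses in source coding relative to a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[6] A. Brauer, "On addition chains," *Bull. Amer. Math. Soc.*, vol. 45, 1939.

[7] V. Dimitrov, L. Imbert, and A. Zakaluzny, "Multiplication by a constant is sublinear," in *Proc. IEEE Symp. Computer Arithmetic*, 2007.

[8] V. Lefèvre, "Multiplication by an integer constant: Lower bounds on the code length," in *Proc. 5th Conf. Real Numbers and Computers*, 2003.

[9] O. B. Lupanov, "On rectifier and switching-and-rectifier schemes," *Dokl. Akad. Nauk SSSR*, vol. 111, 1956.

[10] E. Liberty and S. W. Zucker, "The mailman algorithm: A note on matrix-vector multiplication," *Inf. Process. Lett.*, vol. 109, 2009.

[11] E. I. Nechiporuk, "Rectifier networks," *Dokl. Akad. Nauk SSSR*, vol. 148, 1963.

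[12] N. Pippenger, "The minimum number of edges in graphs with prescribed paths," *Math. Systems Theory*, vol. 12, 1979.

[13] N. Pippenger, "On the evaluation of powers and monomials," *SIAM J. Comput.*, vol. 9, 1980.

[14] A. Ali and S. Lefkimmiatis, "Every weight is a path of shared discrete decisions," arXiv:2610.31931, 2026.

[15] N. Fiege, T. Cantaloube, M. Lange, and C. Solnon, "Reopening Pandora's box: Complexity results of shift-addition/subtraction sequences," arXiv:2612.02080, 2026.

[16] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[17] Y. Zhang and J. Kileel, "Covering number of real algebraic varieties and beyond: Improved bounds and applications," arXiv:2311.05116, 2023.

[18] V. Shoup and R. Smolensky, "Lower bounds for polynomial evaluation and interpolation problems," *Comput. Complexity*, vol. 6, 1996.

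[19] M. Kumar and B. L. Volk, "A polynomial degree bound on equations of non-rigid matrices and small linear circuits," arXiv:2003.12938, 2020.

[20] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.
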